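# A short existence proof for subdifferential evolution inclusions with nonconvex perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Papageorgiou's existence theorem for evolution inclusions in a separable Hilbert space. The inclusion is governed by the subdifferential of a time dependent convex function of compact type satisfying Yotsutani's condition. The perturbation is graph measurable, lower semicontinuous in the state and bounded by an $L^2$ function, and its values are closed but need not be convex. We construct explicitly a continuous selector that depends only on the past of the trajectory. No selection theorem, fixed point theorem or weak convergence argument is needed. From the theory of evolution equations we use only the solvability of the problem with a prescribed forcing term.

*Keywords:* Convex subdifferential, evolution inclusion, lower semicontinuous multifunction, nonanticipative selector, strong solution

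*Classification:* 34G25, 34A60, 47J35

## 1. Introduction.

This note concerns the Cauchy problem

$$(*)\qquad \left\{\begin{array}{l} -\dot x(t)\in\partial\phi(t,x(t))+F(t,x(t))\ \text{ a.e.}\\ x(0)=x_0\end{array}\right\}$$

in a separable Hilbert space, with $\phi(t,\cdot)$ convex and $F(t,\cdot)$ a lower semicontinuous multifunction with closed values. The main result of Papageorgiou [14, Theorem 3.1] is that $(*)$ has a strong solution when $x_0\in\operatorname{dom}\phi(0,\cdot)$ and the hypotheses $H(\phi)$, $H(F)$ of Section 3 hold. We reprove it in the same generality. One misprint in the hypothesis of [14] must be corrected, as Section 4 shows. The companion results of [14], on convex perturbations and on relaxation, are not treated here.

The argument in [14] builds a compact convex set of trajectories from the energy estimates of Yotsutani [17], weak compactness, demiclosedness and the theorems of Arzelà–Ascoli and Mazur. It then applies Aumann's selection theorem, a lower semicontinuity theorem for sets of integrable selectors, Fryszkowski's continuous selection theorem [9] (which rests on Lyapunov's convexity theorem) and Schauder's theorem. This scheme goes back to Antosiewicz–Cellina [1] and Bressan [3]. With the Bressan–Colombo theorem [5] in place of [9], it has remained the standard one; see Makhlouf–Azzam-Laouir–Castaing [12, Proposition 2.5 and Theorem 3.3]. For ordinary differential inclusions there are also the polygonal approximations of Filippov [8] and Łojasiewicz [11], the directionally continuous selections of Bressan [4], and the proof of Cubiotti–Yao [7].

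Our proof has three steps. First we write down a selector by a least-index rule. Next we obtain compactness of the trajectories from the subgradient inequality and Fatou's lemma. Finally, since the selector looks only at the past, Tonelli's delay method [16] produces a solution. Beyond elementary analysis we quote just two results, on which [14] also depends. One is the measurable projection theorem. The other is Yotsutani's existence theorem for a prescribed forcing term, which involves neither a multivalued perturbation nor compactness.

Several ideas are borrowed. Choosing a point of a closed set through successively smaller balls is the method of Kuratowski–Ryll-Nardzewski [10] and of Michael's zero-dimensional selection theorem [13]. Arranging that a trajectory meets the discontinuities of a selector only on a null set of times is the principle behind [1] and [4]. The compactness statement is of the kind proved by Baras [2], and the passage from an integral bound to compactness is in the spirit of Rossi–Savaré [15]. What appears to be new is the test (3.2) below, which gives continuity and nonanticipativity at once.

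## 2. Preliminaries.

Throughout, $T=[0,b]$ carries the Lebesgue $\sigma$-field $\mathcal L$, and $H$ is a separable real Hilbert space with Borel $\sigma$-field $B(H)$. We write $L^2(H)$ for $L^2(T,H)$, and $P_f(H)$ for the family of nonempty closed subsets of $H$. For $x\in C(T,H)$ and $t\in T$ put
$$\|x\|_t=\max_{0\le s\le t}\|x(s)\|.$$
The Banach space $C(T,H)$, with norm $\|\cdot\|_b$, is separable.

A multifunction $G:H\to P_f(H)$ is lower semicontinuous (l.s.c.) when $\{z:G(z)\cap V\ne\emptyset\}$ is open for each open $V\subseteq H$. A multifunction $F:T\times H\to P_f(H)$ is graph measurable when $GrF=\{(t,z,v):v\in F(t,z)\}$ belongs to $\mathcal L\otimes B(H)\otimes B(H)$. This includes the case of a Borel graph.

The measurable projection theorem [6, Theorem III.23] states that the projection onto $T$ of a set in $\mathcal L\otimes B(H)$ belongs to $\mathcal L$. Hence, for $F$ graph measurable, $x\in C(T,H)$ and $V$ open,
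$$\{t\in T:F(t,x(t))\cap V\neq\emptyset\}\in\mathcal L. \tag{2.1}$$
Indeed, this set is the projection of $\{(t,v)\in T\times V:(t,x(t),v)\in GrF\}$.

Every set $A\subseteq T$ has a *measurable hull*, that is, a measurable $E$ with $A\subseteq E\subseteq T$ such that all measurable subsets of $E\setminus A$ are null. Any measurable superset whose measure equals the outer measure of $A$ will do.

Let $\phi:H\to\mathbf R\cup\{+\infty\}$ be convex, l.s.c. and proper, the last meaning that $\operatorname{dom}\phi=\{\phi<\infty\}$ is nonempty. We write $\xi\in\partial\phi(z)$ when $z\in\operatorname{dom}\phi$ and
$$\phi(z)\le\phi(w)+(\xi,z-w)\quad\text{for all } w\in H. \tag{2.2}$$
Adding two such inequalities shows that $\partial\phi$ is monotone: $(\xi-\eta,z-w)\ge0$ for $\xi\in\partial\phi(z)$ and $\eta\in\partial\phi(w)$. The function $\phi$ is *of compact type* when all the sets $\{z:\|z\|^2+\phi(z)\le\lambda\}$, $\lambda\in\mathbf R$, are compact.

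## 3. Nonconvex perturbation.

For $f\in L^2(H)$, a strong solution of

$$(*)_f\qquad \left\{\begin{array}{l} -\dot x(t)\in\partial\phi(t,x(t))+f(t)\ \text{ a.e.}\\ x(0)=x_0\end{array}\right\}$$

is an absolutely continuous $x:T\to H$ satisfying both relations. In particular $x(t)\in\operatorname{dom}\phi(t,\cdot)$ a.e. If moreover $f(t)\in F(t,x(t))$ a.e., then $x$ is a strong solution of $(*)$.

The assumption on $\phi$ is Yotsutani's condition together with compact type.

$\underline{H(\phi)}$: The function $\phi:T\times H\to\mathbf R\cup\{+\infty\}$ has the following properties.

1. Each $\phi(t,\cdot)$ is proper, convex, l.s.c. and of compact type.
2. Let $\alpha\in[0,1]$ be fixed, with $\beta=2$ if $\alpha\le1/2$ and $\beta=1/(1-\alpha)$ otherwise ($\beta=\infty$ if $\alpha=1$). To each integer $r\ge1$ there correspond a constant $K_r>0$, an absolutely continuous $g_r:T\to\mathbf R$ with $\dot g_r\in L^\beta(T)$, and $h_r:T\to\mathbf R$ of bounded variation, such that the following holds. Whenever $0\le t\le s\le b$, $z\in\operatorname{dom}\phi(t,\cdot)$ and $\|z\|\le r$, some $\hat z\in\operatorname{dom}\phi(s,\cdot)$ satisfies
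$$\|\hat z-z\|\le|g_r(s)-g_r(t)|\,(\phi(t,z)+K_r)^\alpha,$$
$$\phi(s,\hat z)\le\phi(t,z)+|h_r(s)-h_r(t)|\,(\phi(t,z)+K_r).$$

Condition (2) enters only through the following result, which does not require compact type.

**Yotsutani's theorem** ([17, p. 626]). *If $H(\phi)$ holds and $x_0\in\operatorname{dom}\phi(0,\cdot)$, then for each $f\in L^2(H)$ the problem $(*)_f$ has exactly one strong solution.*

The assumption on the perturbation is the one called $H(F)_1$ in [14].

$\underline{H(F)}$: The multifunction $F:T\times H\to P_f(H)$ has the following properties.

1. $F$ is graph measurable.
2. Each $F(t,\cdot)$ is l.s.c.
3. There is a nonnegative $\psi\in L^2(T)$ such that, for a.e. $t$, we have $\|v\|\le\psi(t)$ for all $z\in H$ and all $v\in F(t,z)$.

Letting the null set in (3) depend on $z$ gives nothing more, since by (2) the bound extends from a countable dense set of points $z$ to all of $H$.

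**Theorem 3.1** (Papageorgiou [14]). *Assume $H(\phi)$ and $H(F)$. Then $(*)$ has a strong solution for every $x_0\in\operatorname{dom}\phi(0,\cdot)$.*

PROOF: Let $p(f)$ denote the strong solution of $(*)_f$, and put
$$B(\psi)=\{f\in L^2(H):\|f(t)\|\le\psi(t)\text{ a.e.}\}.$$
If $x=p(f)$ and $y=p(\tilde f)$, monotonicity gives $(\dot x-\dot y,x-y)\le\|f-\tilde f\|\,\|x-y\|$ a.e. So for $\varepsilon>0$ the derivative of $(\varepsilon+\|x-y\|^2)^{1/2}$ is at most $\|f-\tilde f\|$ a.e. Integrating and letting $\varepsilon\to0$, we get the usual estimate
$$\|x(t)-y(t)\|\le\|x(s)-y(s)\|+\int_s^t\|f(\tau)-\tilde f(\tau)\|\,d\tau,\qquad 0\le s\le t\le b. \tag{3.1}$$

**Step 1.** *There is a map $\sigma:C(T,H)\to B(\psi)$ such that*

- (i) *$\sigma(x)(t)\in F(t,x(t))$ a.e.;*
- (ii) *if $x=y$ on $[0,a]$, then $\sigma(x)=\sigma(y)$ a.e. on $[0,a]$;*
- (iii) *if $x_n\to x$ in $C(T,H)$, then $\sigma(x_n)(t)\to\sigma(x)(t)$ a.e.*

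Let $\mathcal V$ be a countable base of $H$ consisting of open balls, and let $Y$ be a countable dense subset of $C(T,H)$. Enumerate as $(y_j,\rho_j,V_j)$, $j\ge1$, all triples in $Y\times\mathbf Q_{>0}\times\mathcal V$. Let $E_j$ be a measurable hull of
$$A_j=\{t\in T:\ F(t,z)\cap V_j\ne\emptyset\ \text{ whenever }\ \|z-y_j(t)\|<\rho_j\}.$$
For $t\in T$ and $x\in C(T,H)$ define
$$J(t,x)=\{j\ge1:\ t\in E_j\ \text{ and }\ (1+t)\,\|x-y_j\|_t<\rho_j\}. \tag{3.2}$$

Fix $x$. We claim that for almost every $t$:

- (a) if $j\in J(t,x)$, then $V_j$ meets $F(t,x(t))$;
- (b) if $V\in\mathcal V$ meets $F(t,x(t))$, then $V=V_j$ for some $j\in J(t,x)$;
- (c) $(1+t)\|x-y_j\|_t\ne\rho_j$ for every $j$.

For (a), fix $j$. The set of $t$ for which $j\in J(t,x)$ and $V_j\cap F(t,x(t))=\emptyset$ is measurable by (2.1). At each of its points $\|x(t)-y_j(t)\|<\rho_j$, so it lies in $E_j\setminus A_j$. Hence it is null.

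For (b), lower semicontinuity gives a rational $\rho>0$ such that $F(t,z)$ meets $V$ whenever $\|z-x(t)\|<2\rho$. Take $y\in Y$ with $(1+b)\|x-y\|_b<\rho$, and let $j$ be the index of $(y,\rho,V)$. Then $t\in A_j\subseteq E_j$ and $j\in J(t,x)$.

For (c), note that $t\mapsto\|x-y_j\|_t$ is nondecreasing. Thus $(1+t)\|x-y_j\|_t$ is strictly increasing once it is positive, and it takes the value $\rho_j$ at most once.

Call $t$ *good for* $x$ if (a), (b) and (c) hold. For such $t$ set $j_0=0$ and $V_0=H$, and define recursively
$$j_k=\min\{j\in J(t,x):\ V_j\subseteq V_{j_{k-1}},\ \operatorname{diam}V_j\le1/k\},\qquad k\ge1.$$
The set on the right is nonempty. Indeed, the open set $V_{j_{k-1}}$ contains a point of $F(t,x(t))$, by (a) if $k>1$, and (b) applies to a sufficiently small ball of $\mathcal V$ containing that point.

The balls $V_{j_k}$ are nested and their diameters tend to $0$. Define $\sigma(x)(t)$ as the limit of their centers, and put $\sigma(x)(t)=0$ if $t$ is not good for $x$. Each of these balls meets the closed set $F(t,x(t))$, so (i) holds. At good times $\sigma(x)(t)$ is determined by $J(t,x)$, which involves $x$ only on $[0,t]$. This gives (ii).

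Because we always take the least index, the rule has the following property:

(d) For given integers $i_1,\dots,i_k$, whether $(j_1,\dots,j_k)=(i_1,\dots,i_k)$ depends only on which of the integers $j\le\max(i_1,\dots,i_k)$ belong to $J(t,x)$.

The sets $\{t:j\in J(t,x)\}$ are measurable, so by (d) each $j_k$ is a measurable function of $t$. Thus $\sigma(x)$ is an a.e. limit of countably valued measurable functions. By (i) and $H(F)(3)$ it belongs to $B(\psi)$.

To prove (iii), let $t$ be good for $x$ and for all the $x_n$; almost every $t$ is. By (c), for each fixed $j$ and all large $n$ we have $j\in J(t,x_n)$ if and only if $j\in J(t,x)$. By (d), for each fixed $k$ and all large $n$, the first $k$ indices chosen for $x_n$ are those chosen for $x$. Then $\sigma(x_n)(t)$ and $\sigma(x)(t)$ both lie in $\overline{V_{j_k}}$, so their distance is at most $1/k$.

**Step 2.** *Every sequence $x_n=p(f_n)$ with $f_n\in B(\psi)$ has a uniformly convergent subsequence.*

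Put $u=p(0)$ and $M=\int_0^b\psi\,dt$. By (3.1), $\|x_n-u\|_b\le M$. The function
$$e_n=(-\dot x_n-f_n+\dot u,\ x_n-u)$$
is nonnegative a.e. by monotonicity, and
$$\int_0^b e_n\,dt=-\tfrac12\|x_n(b)-u(b)\|^2-\int_0^b(f_n,x_n-u)\,dt\le M^2.$$
Apply (2.2) with $z=x_n(t)$, $w=u(t)$ and $\xi=-\dot x_n(t)-f_n(t)$. For all $t$ outside one null set and all $n$, this gives
$$\phi(t,x_n(t))\le\phi(t,u(t))+M\|\dot u(t)\|+e_n(t)<\infty. \tag{3.3}$$

Take any subsequence and any nondegenerate interval $I\subseteq T$. By Fatou's lemma there is $s\in I$ at which (3.3) holds and $\liminf e_n(s)<\infty$ along this subsequence. So $\|x_n(s)\|^2+\phi(s,x_n(s))$ is bounded above along a further subsequence. Since $\phi(s,\cdot)$ is of compact type, one more extraction makes $x_n(s)$ converge.

Do this successively for all intervals $I$ with rational endpoints, and pass to the diagonal subsequence. It converges at every point of a dense set $S\subseteq T$, and we may include $0$ in $S$ because $x_n(0)=x_0$.

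Given $\varepsilon>0$, choose points $0=s_0<\dots<s_N<b$ of $S$ that divide $T$ into intervals on each of which $\int\psi\,dt<\varepsilon$. By (3.1),
$$\|x_n-x_m\|_b\le\max_{0\le i\le N}\|x_n(s_i)-x_m(s_i)\|+2\varepsilon .$$
Hence the diagonal subsequence is Cauchy in $C(T,H)$.

**Step 3.** *The map $q=p\circ\sigma$ has a fixed point.*

By (iii), dominated convergence and (3.1), the map $q:C(T,H)\to C(T,H)$ is continuous. By (ii) and (3.1), if $x=y$ on $[0,a]$, then $q(x)=q(y)$ on $[0,a]$.

Fix $n\ge1$ and define the delay $(D_nx)(t)=x(\max\{t-b/n,0\})$. Let $z_0\equiv x_0$ and $z_{k+1}=q(D_nz_k)$. Then $z_1(0)=z_0(0)$. If $k<n$ and $z_{k+1}=z_k$ on $[0,kb/n]$, then $D_nz_{k+1}=D_nz_k$ on $[0,(k+1)b/n]$, so $z_{k+2}=z_{k+1}$ on that interval. By induction $z_{n+1}=z_n$ on $T$. Thus $x_n:=z_n$ satisfies
$$x_n=q(D_nx_n).$$

By Step 2, a subsequence of $(x_n)$ converges in $C(T,H)$ to some $x$. Along it,
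$$\|D_nx_n-x\|_b\le\|x_n-x\|_b+\|D_nx-x\|_b\to0,$$
because $x$ is uniformly continuous. The continuity of $q$ now gives $x=q(x)$.

So $x$ is the strong solution of $(*)_f$ for $f=\sigma(x)$, and $f(t)\in F(t,x(t))$ a.e. by (i). Therefore $x$ is a strong solution of $(*)$. ∎

**Remarks.** The proof uses no estimate from [17]. Consequently Theorem 3.1 remains true if $H(\phi)(2)$ is replaced by the bare assumption that $(*)_f$ has a strong solution for each $f\in B(\psi)$. Uniqueness for $(*)_f$ then follows from (3.1).

Each ingredient of (3.2) has one purpose. The running maximum $\|\cdot\|_t$ is monotone in $t$ and sees only the past. The factor $1+t$ ensures that each test is borderline at no more than one instant. The hull $E_j$ spares us any question about the measurability of $A_j$, which is why graph measurability of $F$ suffices.

## 4. Example.

In [14] the last inequality of $H(\phi)(2)$ is printed with $|h_r(s)|$ in place of $|h_r(s)-h_r(t)|$. The hypothesis is quoted there from [17], and the proof there relies on Yotsutani's theorem, so the difference is what is intended. The following example shows that the printed form would not suffice.

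Let $H=\mathbf R$, $F\equiv\{0\}$ and $\phi(t,z)=\chi_A(t)z$, where $A\subseteq T$ is not measurable. Then $H(F)$ and $H(\phi)(1)$ hold. For $|z|\le r$ and all $s,t\in T$,
$$\phi(s,z)\le\phi(t,z)+r\le\phi(t,z)+(\phi(t,z)+2r).$$
So the printed form of (2) holds with $\hat z=z$, $g_r=0$, $h_r=1$ and $K_r=2r$. But a strong solution would satisfy $\dot x=-\chi_A$ a.e., which is impossible because $\dot x$ is measurable.
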